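# Exact Invariance Certificates for STL: Existence, Dimension and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Set invariance is a widely used route to control under Signal Temporal Logic (STL). Rousseas and Dimarogonas recently stated that it characterizes the satisfaction of every nested formula once timing parameters are added to the state. We show that this equivalence fails as stated, and we determine what holds in its place, for systems with compact state and input sets and Lipschitz predicates.

For every bounded-time formula without single-point intervals, non-negative robustness is equivalent to an invariance condition for an explicit finite-dimensional extension of the system that has no jumps. For negation-free formulae, this is exactly satisfaction. The number of parameters is a sum over the operators, and it is exactly optimal on a family of formulae.

We then divide all bounded-time formulae into three syntactic types: constant parameters suffice, moving parameters are needed, or no finite number of parameters suffices without delayed measurements. The optimality and impossibility results concern an integrator with independent predicates, and invariance conditions whose guarantee degrades at most linearly under a parameter error.

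## 1 Introduction

A robot with a timed task must decide how to move and when to carry out each part of the task. Signal Temporal Logic (STL) [Maler and Nickovic (2004)] and its robust semantics [Fainekos and Pappas (2009)] describe such tasks. Satisfaction, however, is a property of a whole trajectory, whereas a feedback controller enforces conditions on the current state.

Time-varying Control Barrier Functions (CBFs) connect the two for simple formulae [Lindemann and Dimarogonas (2019)], as does reachability analysis [Chen et al. (2020)]. Sufficient conditions for nested formulae were obtained from temporal logic trees [Yu et al. (2024)] and from parametrized barriers [Marchesini et al. (2025)].

The work closest to ours is [Rousseas and Dimarogonas (2026)], abbreviated [RD]. It attaches time windows with free parameters $\tau$ to the predicates and combines them into one function $\sigma$. Its main result, Thm. 8, states that a trajectory satisfies a formula if and only if $\sigma(x(t),t,\tau(t))\ge0$ at all times for some $\tau(\cdot)$. The number of parameters is not fixed in advance, no rule is given for negation, and feasibility of the controller is left open. The equivalence itself also has counterexamples (Prop. 1).

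Other recent invariance-based methods use recursive barriers [Peng et al. (2026)], graphs of convex sets [De Carli et al. (2026)], or a parametric disjunctive normal form [arXiv:2612.19517] to obtain sufficient conditions. Exact value functions and safety filters are known in discrete time for a fragment of temporal logic [So et al. (2026)]. Auxiliary continuous states have been used to evaluate smooth robustness measures [Uzun and Açıkmeşe (2026)].

In verification, it is classical that an operator whose interval is not *punctual* (a single point) needs only boundedly many witnesses [Alur et al. (1996); Maler et al. (2006)]. We rely on this idea. The resulting timed automata have discrete modes and clock resets, and they read signals that switch finitely often in bounded time. Interval encodings also work with finite partitions of time [Sato et al. (2024); Yu et al. (2026)]. Decidable fragments with punctual intervals were identified in [Bouyer et al. (2008)].

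To the best of our knowledge, none of these works determines which formulae have an exact finite-dimensional invariance condition. Under Assum. 1 below, our contributions are as follows.

1. **An exact condition (Thm. 1).** It characterizes non-negative robustness under arbitrary nesting, disjunction, negation and until, even if predicates switch infinitely often. Its dimension is additive over the operators. Delayed measurements enter only if the formula has punctual intervals.
2. **Optimal dimension (Thm. 2).** The parameter count is exactly optimal on a family of formulae, whatever dynamics the parameters are given.
3. **A complete classification (Thm. 3).** A syntactic test decides, for every formula, whether constant parameters suffice, moving parameters are needed, or no finite-dimensional delay-free condition exists.

The lower bounds hold for an integrator with independent predicates and for conditions that tolerate a small parameter error (Def. 2).

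**Notation.** $\|\cdot\|$ is the maximum norm, and $t+[a,b]=[t+a,t+b]$. A single point counts as a compact interval.

## 2 Problem Formulation

Consider the system
$$\dot x=f(x,u),\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U. \tag{1}$$
Formulae are built from predicates $\mu$, meaning $h(x)\ge0$, by $\neg,\wedge,\vee,F_{[a,b]},G_{[a,b]},U_{[a,b]}$, with $0\le a\le b<\infty$. True is the predicate with $h\equiv1$.

A *trajectory* is an $\mathcal X$-valued solution of (1) on $[0,T]$, extended by constants to $\mathbb R$. The horizon $T$ is specified in Sec. 3.1.

**Assumption 1.** $\mathcal X$ and $\mathcal U$ are compact, $f$ is continuous, and the predicate functions are Lipschitz.

After rescaling the predicate functions, $t\mapsto h(x(t))$ is 1-Lipschitz along every trajectory. We use this normalization throughout.

**Definition 1 (Robust semantics).** For continuous functions, let
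$$F_{[a,b]}g(t)=\max_{t+[a,b]}g,\qquad G_{[a,b]}g(t)=\min_{t+[a,b]}g,$$
$$(g_1U_{[a,b]}g_2)(t)=\max_{s\in t+[a,b]}\min\Big\{g_2(s),\min_{[t,s]}g_1\Big\}.$$
The *release* operator is $g_1R_{[a,b]}g_2=-\big((-g_1)U_{[a,b]}(-g_2)\big)$. The robustness $\rho_\phi(t)$ is obtained from $\rho_\mu(t)=h(x(t))$ by these operators, with $\neg,\wedge,\vee$ read as $-,\min,\max$. We write $\rho(\phi,x)=\rho_\phi(0)$.

For negation-free $\phi$, we have $(x,0)\models\phi$ if and only if $\rho(\phi,x)\ge0$. With negation, the two conditions can differ only when $\rho(\phi,x)=0$.

**Definition 2 (Certificate).** Let $\sigma(x,t,\tau)\in\mathbb R$ and $\Omega(x,t,\tau)\subset\mathbb R^N$ be given, with $\tau\in\mathbb R^N$. A *schedule* for $x$ on an interval is an absolutely continuous $\tau(\cdot)$ such that, on that interval,
$$\dot\tau\in\Omega(x(t),t,\tau(t))\ \text{ a.e.},\qquad \sigma(x(t),t,\tau(t))\ge0\ \text{ for all }t.$$
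The pair $(\sigma,\Omega)$ is a *certificate of dimension $N$* for $\phi$ if:

- **(C1)** Every trajectory with $\rho(\phi,x)\ge0$ has a schedule on $[0,T]$.
- **(C2)** There is a constant $C$ such that, whenever a trajectory $x$ has schedules $\tau$ on $[0,s]$ and $\tau'$ on $[s,T]$,
$$\rho(\phi,x)\ge-C\|\tau(s)-\tau'(s)\|.$$

The certificate is *static* if $\Omega\equiv\{0\}$.

Taking $\tau'=\tau$ shows that every certificate is exact:
$$\rho(\phi,x)\ge0\iff x\text{ has a schedule on }[0,T]. \tag{2}$$
Condition (C2) adds that rounding the parameters once has a proportionate effect. Some requirement of this kind is needed, since otherwise one real number could encode the entire trajectory. No regularity of $\sigma$ or $\Omega$ is assumed.

The next result explains why both the composition rules and the admissible schedules of [RD] must change.

**Proposition 1.** Let $\dot x=u$ and $\mathcal X=\mathcal U=[-1,1]$.

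(i) Thm. 8 of [RD] fails for $G_{[0,1]}\mu_1\vee G_{[0,1]}\mu_2$, with $h_1=x$ and $h_2=-x$.

(ii) If $\tau(\cdot)$ may be any function into a fixed parameter set, then no $\sigma$ characterizes $F_{[0,1]}\mu_1$.

**Proof.** (i) The construction in [RD] has no free parameter here and gives $\sigma=\max\{h_1,h_2\}=|x|\ge0$ on $[0,1]$. Yet $x(t)=t-\frac12$ violates both disjuncts.

(ii) The trajectories $t-1$ and $-t$ on $[0,1]$ satisfy the formula and meet at $t=\frac12$. Follow the first, with its parameters, until that time, and the second afterwards. Then $\sigma\ge0$ throughout, although $x\le-\frac12$. ∎

## 3 Operator Definition

### 3.1 Preliminaries

The operators $F_{[a,a]}$ and $G_{[a,a]}$ are time shifts, and $\psi_1U_{[a,a]}\psi_2=G_{[0,a]}\psi_1\wedge F_{[a,a]}\psi_2$. Shifts commute with every operator, so they can be moved to the leaves. Negations can be moved there by duality.

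The result is the *normal form* of $\phi$, which has the same robustness. It is a tree over $\wedge,\vee,F,G,U,R$ in which every interval has $a<b$. Each leaf carries a signal
$$y(t)=\pm h(x(t+o)),$$
where $o\ge0$ is its *shift*.

Each node $v$ has an evaluation interval $I_v$, of length $\ell_v$. The root has $\{0\}$. The operands of $v$ have:

- $I_v$ if $v$ is $\wedge$ or $\vee$;
- $I_v+[a,b]$ if $v$ is $F$ or $G$;
- $I_v+[0,b]$ if $v$ is $U$ or $R$.

Let $d$ be the largest shift, and fix any $T\ge d+\max_v\max I_v$. The *truth set* of $v$ is the compact set $S_v=I_v\cap\{\rho_v\ge0\}$.

All extrema in Def. 1 are attained. Hence the zero super-level set of an operator's output depends only, and monotonically, on those of its inputs. We may therefore apply the operators to closed sets as well.

On a compact interval $I$ with right endpoint $e$, define the untimed operators
$$(g_1\bar Ug_2)(t)=\max\Big\{\min_{[t,e]}g_1,\ \max_{s\in[t,e]}\min\big\{g_2(s),\min_{[t,s]}g_1\big\}\Big\},$$
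$$g_1\bar Rg_2=\max\{g_1,g_2\}\,\bar U\,g_1,$$
extended by constants outside $I$. For sets, $t\in S_1\bar US_2$ means that $[t,s]\subset S_1$, where $s$ is the first point of $S_2\cup\{e\}$ in $[t,e]$.

The following is a variant of a standard decomposition [Maler et al. (2006); Donzé et al. (2013)].

**Proposition 2.** At every $t$ with $[t,t+b]\subset I$,
$$g_1U_{[a,b]}g_2=\min\{G_{[0,a]}(g_1\bar Ug_2),\ F_{[a,b]}g_2\},$$
$$g_1R_{[a,b]}g_2=\max\{F_{[0,a]}(g_1\bar Rg_2),\ G_{[a,b]}g_2\}.$$

**Proof.** See Appendix. ∎

Substituting these identities gives the *expanded form* of $\phi$. Operands are shared, not copied, and $F_{[0,0]}$ and $G_{[0,0]}$ are omitted. The untimed node arising from $v$ has the interval $I_v+[0,b]$, and the other new nodes have $I_v$.

### 3.2 Window and Latch Operators

**Definition 3 (Window operator).** A *window function* with $m$ windows is
$$c(t)=\max_{1\le j\le m}\min\{0,\ t-\alpha_j,\ \beta_j-t\},$$
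with real parameters $\alpha_j,\beta_j$. The window operator maps $g$ to $g-c$, and its constraint on an interval $I$ is $g-c\ge0$ on $I$.

This plays the role of the operator of [RD], but it will act on subformulae as well as on predicates.

**Proposition 3.** Let $g$ be 1-Lipschitz on a compact interval $I$, and let $D\subset I\cap\{g\ge0\}$ be a union of at most $m$ compact intervals. The parameters can be chosen so that these intervals are windows and $c\le g$ on $I$. If the intervals are points, we can take $\alpha_j=\beta_j$ for all $j$.

**Proof.** If $D\ne\emptyset$, list its intervals, with repetitions if needed. Then $c=-\operatorname{dist}(\cdot,D)\le g$. If $D=\emptyset$, take all $\alpha_j=\beta_j$ sufficiently far from $I$. ∎

The truth value of an untimed operator may switch infinitely often. We track it by one real variable with a one-sided velocity constraint.

**Definition 4 (Latch).** A *latch* for $(g_1,g_2)$ on $I$ is a 1-Lipschitz function $z$ such that $z\le g_1$ on $I$ and $\dot z\ge0$ a.e. on $\{z>g_2\}$.

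**Proposition 4.** Let $g_1,g_2$ be 1-Lipschitz.

(i) $g_1\bar Ug_2$ is a latch for $(g_1,g_2)$.

(ii) Let $\varepsilon\ge0$. Every latch $z$ for $(g_1+\varepsilon,g_2+\varepsilon)$ satisfies $z\le g_1\bar Ug_2+\varepsilon$ on $I$.

**Proof.** See Appendix. ∎

## 4 Operator Composition

### 4.1 Simple STL Operators

The next bound is a form of the witness bound of [Alur et al. (1996)] for arbitrary compact sets. Its proof uses the block decomposition familiar from running-maximum filters [van Herk (1992)].

**Proposition 5.** Let $I$ be a compact interval of length $\ell$, let $a<b$, and put $m=\max\{1,\lceil\ell/(b-a)\rceil\}$. Let $S\subset\mathbb R$ be compact.

(i) Some $D\subset S$ with at most $2m$ points satisfies $I\cap F_{[a,b]}D=I\cap F_{[a,b]}S$.

(ii) Some union $D$ of at most $m$ components of $S$ satisfies $I\cap G_{[a,b]}D=I\cap G_{[a,b]}S$.

**Proof.** Cover $I$ by $m$ intervals of the form $[p,p+b-a]$. For $t$ in such an interval, $t+[a,b]$ contains $q=p+b$.

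If $t+[a,b]$ meets $S$, it contains the last point of $S\cap(-\infty,q]$ or the first point of $S\cap[q,\infty)$. Keeping these points, when they exist, proves (i).

If $t+[a,b]\subset S$, it lies in the component of $S$ containing $q$. Keeping this component proves (ii). ∎

### 4.2 Nested Operators and Logical Compositions

We assign a function $r_v$ to each node of the expanded form, from the leaves upwards. Let $m_v$ be the number in Prop. 5 for $I=I_v$. Subscripts 1 and 2 refer to the left and right operands.

- **(R1)** At a leaf, $r_v=y_v$. At $\wedge$ and $\vee$, take $\min\{r_1,r_2\}$ and $\max\{r_1,r_2\}$.
- **(R2)** At $v=F_{[a,b]}w$, introduce $c_v$ with $2m_v$ windows and $\alpha_j=\beta_j$. Require $c_v\le r_w$ on $I_w$, and put
$$r_v(t)=\max_j\min\{0,\ t+b-\alpha_j,\ \alpha_j-t-a\}=F_{[a,b]}c_v(t).$$
- **(R3)** At $v=G_{[a,b]}w$, introduce $c_v$ with $m_v$ windows. Require $c_v\le r_w$ on $I_w$, and put
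$$r_v(t)=\max_j\min\{0,\ t+a-\alpha_j,\ \beta_j-t-b\}\le G_{[a,b]}c_v(t).$$
- **(R4)** At $\bar U$, let $r_v=z_v$ be a latch on $I_v$ for $(r_1,r_2)$. At $\bar R$, use the pair $(\max\{r_1,r_2\},r_1)$.

Finally, require $r_\phi(0)\ge0$.

Write all the inequalities, including the upper bounds on the latches, as $b_i\ge0$ on an interval $J_i$. Let $\tau(t)$ consist of the window parameters and the values $z_v(t-d)$. Define
$$\sigma=\min_i\big\{b_i(t-d)+2\operatorname{dist}(t-d,J_i)\big\}. \tag{3}$$

The set $\Omega$ is a product. A window parameter has velocity $0$. A latch $z$ for $(g_1,g_2)$ has velocities $[0,1]$ when $z>g_2$, and $[-1,1]$ otherwise.

A leaf with shift $o$ enters through $h(x(t-d+o))$. In particular, if there are no punctual intervals, then $d=0$ and only the current state is used.

## 5 Scheduling, Task Planning & Control

### 5.1 Formula Satisfaction

Put $\nu(\ell,\Delta)=2\max\{1,\lceil\ell/\Delta\rceil\}$ for $\Delta>0$, and $\nu(\ell,0)=0$. Summing over the normal form, the number of parameters is
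$$N_\phi=\sum_{v:\,F,G}\nu(\ell_v,b_v-a_v)+\sum_{v:\,U,R}\big(\nu(\ell_v,b_v-a_v)+\nu(\ell_v,a_v)+1\big). \tag{4}$$

**Theorem 1.** Let Assum. 1 hold.

(i) If $\phi$ has no punctual interval, then $(\sigma,\Omega)$ is a certificate for $\phi$ of dimension $N_\phi$. The function $\sigma$ is continuous and piecewise affine in the predicate values, $t$ and $\tau$. Only one parameter per until or release is non-constant.

(ii) For arbitrary $\phi$, the same holds if $\sigma$ and $\Omega$ may read one delayed predicate value per leaf.

**Proof.** The arguments for (i) and (ii) are the same.

*(C1).* Let $\rho(\phi,x)\ge0$. We choose the parameters from the leaves upwards so that each $r_v$ is 1-Lipschitz and non-negative on $S_v$.

Rule (R1) preserves this property. For (R2) and (R3), apply Prop. 5 to $S_w$, and apply Prop. 3 to the resulting set $D$ with $g=r_w$. Then $c_v\le r_w$ on $I_w$ and $r_v\ge0$ on $S_v$. For (R4), take $z_v=r_1\bar Ur_2$ or $z_v=r_1\bar Rr_2$. This is a latch by Prop. 4(i), and it is non-negative on $S_v$ by monotonicity of super-level sets.

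Since $0\in S_\phi$, we get $r_\phi(0)\ge0$. Each $b_i$ is 2-Lipschitz and non-negative on $J_i$, so (3) is non-negative at all times.

*(C2).* Let $\varepsilon=2\|\tau(s)-\tau'(s)\|$. Continue $\tau$ after time $s$ by $\tau'+\tau(s)-\tau'(s)$. The window parameters are now constant. The latch variables are continuous, and their derivatives are unchanged.

Each $r_v$ and $c_v$ has moved by at most $\varepsilon/2$. Thus all the inequalities hold up to $\varepsilon$, and each $z_v$ is a latch for its pair raised by $\varepsilon$.

Let $H_v$ be the height of $v$. We claim that
$$r_v\le\rho_v+H_v\varepsilon\quad\text{on }I_v. \tag{5}$$
All operators are monotone and commute with adding a constant. This gives the induction step for (R1). For (R2), we have $r_v=Fc_v\le Fr_w+\varepsilon$, and (R3) is analogous. For (R4), use Prop. 4(ii).

At the root, (5) gives $\rho(\phi,x)\ge-(H_\phi+1)\varepsilon$. ∎

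**Remark 1.** Subtracting a constant from every leaf signal subtracts it from the robustness. Hence $\rho(\phi,x)$ is the largest such constant for which a schedule exists.

### 5.2 Number of Parameters

The *test system* for a formula with $K$ leaves is $\dot x=u$, with $\mathcal X=\mathcal U=[-1,1]^K$. Its $k$-th leaf has the predicate function $h_k(x)=x_k$.

**Theorem 2.** Consider the test system, and let $\ell>0$.

(i) Let $\ell<a_i<b_i$ for $i=1,\dots,k$. The least dimension of a certificate for
$$G_{[0,\ell]}\bigwedge_{i=1}^k\big(\mu_i\vee F_{[a_i,b_i]}\mu_i'\big)$$
is exactly $\sum_i2\lceil\ell/(b_i-a_i)\rceil$.

(ii) Let $a<b$. The least dimension of a static certificate for $G_{[0,\ell]}F_{[a,b]}\mu$ is exactly $2\lceil\ell/(b-a)\rceil$.

**Proof.** For the upper bounds, use Thm. 1 and fix the single window of the outer $G$ to $[0,\ell]$. For the lower bounds, see Appendix. ∎

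Part (ii) gives the number of timing parameters for the always-eventually pattern, whose repetition count is left free in [RD].

We do not claim that (4) is minimal for every formula. Timed automata, for instance, reuse clocks over long horizons.

### 5.3 Classification of Formulae

The following notions refer to the normal form.

**Definition 5.**

- An edge is *direct* if it joins $\wedge$ or $\vee$ to an operand, or joins $U_{[0,b]}$ or $R_{[0,b]}$ to its left operand.
- A node is *fast* if it reaches a leaf along direct edges, and *slow* otherwise. Leaves are fast.
- The *block* of a fast node consists of that node and all nodes reached from it by descending through fast nodes only.
- The operand of $G$, the left operand of $U$ and the right operand of $R$ are *sustained*. So is any node joined to a sustained parent by a direct edge.
- A *race* is a sustained $\vee$ or $R_{[0,b]}$ with two fast operands.
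- A *latch node* is a $U_{[0,b]}$ or $R_{[0,b]}$ with two fast operands.

Informally, a fast node can switch arbitrarily often, and a sustained node may have to hold on a whole interval. At a race, the two operands can take turns arbitrarily often.

**Definition 6.** A formula is of:

- *Type III* if the block of some race contains two leaves with different shifts;
- *Type II* if it is not of Type III and the block of some race contains a latch node other than that race;
- *Type I* otherwise.

**Theorem 3.** Let $\phi$ be any formula.

(i) If $\phi$ is of Type I, it has a static certificate whenever Assum. 1 holds.

(ii) If $\phi$ is of Type II, it has a certificate whenever Assum. 1 holds. For the test system, it has no static certificate of any finite dimension.

(iii) If $\phi$ is of Type III, then for the test system it has no certificate of any finite dimension.

**Proof.** See Appendix. ∎

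Type I contains all formulae built from $\wedge,F,G,U$, with punctual intervals allowed. It also contains all formulae that have neither until nor punctual intervals. Part (iii) shows that the delays in Thm. 1(ii) cannot be removed in general.

### 5.4 Online Control for STL Satisfaction

The set $\{\sigma\ge0\}$ need not be controlled invariant. Given (2), the standard regulation map of viability theory [Aubin (1991)] restores feasibility without excluding any satisfying trajectory.

Take a certificate constructed in Thm. 1(i) or Thm. 3. Let $\mathcal K$ be the set of points $\xi=(t,x,\tau)$ from which some trajectory and schedule continue to time $T$. For $\xi\in\mathcal K$, let $\mathcal R(\xi)$ consist of those $(u,\omega)\in\mathcal U\times\Omega(x,t,\tau)$ for which $(1,f(x,u),\omega)$ lies in the contingent cone of $\mathcal K$ at $\xi$. Outside $\mathcal K$, put $\mathcal R=\emptyset$.

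**Proposition 6.** Suppose also that every $f(x,\mathcal U)$ is convex. Then $\mathcal R\ne\emptyset$ on $\mathcal K\cap\{t<T\}$. A trajectory has $\rho(\phi,x)\ge0$ if and only if $(u,\dot\tau)\in\mathcal R(t,x,\tau)$ a.e. for some absolutely continuous $\tau(\cdot)$.

**Proof.** The velocity set $\{1\}\times f(x,\mathcal U)\times\Omega$ is compact, convex and upper semicontinuous in $\xi$. A continuation from $\xi\in\mathcal K$ stays in $\mathcal K$, and its difference quotients are averages of nearby velocities. They therefore have a limit point in both the velocity set and the contingent cone at $\xi$.

If $\rho(\phi,x)\ge0$, the trajectory and its schedule stay in $\mathcal K$, so their derivative lies in the contingent cone a.e. Conversely, the inclusion gives $\dot\tau\in\Omega$ and $\sigma\ge0$ a.e. Since $\sigma$ is continuous, $\tau$ is a schedule, and (2) applies. ∎

Computing $\mathcal K$ is a viability problem in the extended state. We make no claim about its cost or about the regularity of a feedback selected from $\mathcal R$.

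## 6 Methodological Example

Consider
$$\phi_a=G_{[0,2]}\big(\mu_1\vee\mu_2U_{[a,1]}\mu_3\big),\qquad 0\le a\le1.$$

For $a=0$, fix the outer window to $[0,2]$. Thm. 1 shows that $x$ satisfies $\phi_0$ exactly when there are constants $\alpha_1,\dots,\alpha_4$ and a 1-Lipschitz function $z$ such that
$$\max\Big\{h_1,\ \min\big\{z,\ \max_j\min\{0,t+1-\alpha_j,\alpha_j-t\}\big\}\Big\}\ge0\quad\text{on }[0,2],$$
$$h_3+\min_j|t-\alpha_j|\ge0,\qquad h_2-z\ge0\quad\text{on }[0,3],$$
and $\dot z\ge0$ a.e. where $z>h_3$.

The three types all occur in this family:

- For $a=0$, the disjunction is a race and the until is a latch node. The formula is of Type II, so in general $z$ cannot be replaced by constants.
- For $0<a<1$, the until is slow and there is no race. The formula is of Type I.
- For $a=1$, the until becomes $G_{[0,1]}\mu_2\wedge F_{[1,1]}\mu_3$. The disjunction is a race whose block has the shifts $0$ and $1$, so the formula is of Type III.

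## 7 Conclusions & Future Works

We have given an exact invariance condition for nested STL, shown that its dimension is optimal on a family of formulae, and classified the formulae that have finite-dimensional certificates. The classification concerns the shape of a formula, and special dynamics or related predicates may allow simpler certificates. The least dimension for each individual formula and the treatment of disturbances remain open.

## Appendix

### Proof of Prop. 2

All operators commute with adding a constant, so it suffices to compare zero super-level sets. Let $S_i=\{g_i\ge0\}$.

*Until.* If $s\in t+[a,b]$ witnesses the until at $t$, it also witnesses $\bar U$ at every point of $[t,t+a]$, and $F_{[a,b]}$ at $t$.

Conversely, suppose the right side holds. Then $[t,t+a]\subset S_1$, and $S_2$ has a first point $s$ in $t+[a,b]$. Since $\bar U$ holds at $t+a$, we also have $[t+a,s]\subset S_1$.

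*Release.* Release holds at $t$ when every $t_1\in t+[a,b]$ satisfies $t_1\in S_2$ or $S_1\cap[t,t_1]\ne\emptyset$.

Suppose it holds. If $S_1$ misses $[t,t+b]$, then $t+[a,b]\subset S_2$. Otherwise let $s$ be the first point of $S_1$ in $[t,t+b]$, and put $t'=\min\{s,t+a\}$. Then $[t',s)\subset S_2$, so $\bar R$ holds at $t'$.

Conversely, $t+[a,b]\subset S_2$ implies release. If $\bar R$ holds at some $t'\in[t,t+a]$, then every $t_1\in t+[a,b]$ satisfies $t_1\in S_2$ or $S_1\cap[t',t_1]\ne\emptyset$. This again gives release. ∎

### Proof of Prop. 4

(i) Put $z=g_1\bar Ug_2$. On $I$ we have $\min\{g_1,g_2\}\le z\le g_1$. For $t<t'$ in $I$, splitting the definition at $t'$ gives the recursion used in robust monitoring [Donzé et al. (2013)]:
$$z(t)=\max\Big\{\max_{s\in[t,t']}\min\big\{g_2(s),\min_{[t,s]}g_1\big\},\ \min\big\{\min_{[t,t']}g_1,\ z(t')\big\}\Big\}.$$
The first term is at most $\min\{g_1,g_2\}(t')+(t'-t)\le z(t')+(t'-t)$. The second lies between $z(t')-(t'-t)$ and $z(t')$. Thus $z$ is 1-Lipschitz.

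If $z(t)>g_2(t)$, the first term is less than $z(t)$ for $t'$ close to $t$. Hence $z(t)\le z(t')$, and $\dot z(t)\ge0$ wherever the derivative exists. Outside $I$, $z$ is constant.

(ii) Fix $t\in I$. Let $s$ be the first time in $[t,e]$ with $z(s)\le g_2(s)+\varepsilon$, or $s=e$ if there is none. Then $z$ is non-decreasing on $[t,s]$, so $g_1\ge z(t)-\varepsilon$ there. In the first case we also have $g_2(s)\ge z(t)-\varepsilon$. In both cases $(g_1\bar Ug_2)(t)\ge z(t)-\varepsilon$. ∎

### Proof of Thm. 3: existence

Let $\phi$ be of Type I or II.

**Step 1: inner and outer nodes.** Pass to the expanded form, and treat $\bar U,\bar R$ like $U_{[0,b]},R_{[0,b]}$ in Def. 5. The original subformulae keep their fast, slow and sustained status. A race $R_{[0,b]}$ is represented by its $\bar R$ node, and no other race is created. The blocks of races keep their leaves and their latch nodes.

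Call a node *inner* if it lies in the block of a race other than itself, and *outer* otherwise. Rewrite each outer race $w_1\bar Rw_2$ as $(w_1\vee w_2)\bar Uw_1$. The new disjunction takes over as the race. All outer races are now disjunctions, and their blocks are disjoint.

Call a set *simple* if it is a union of compact intervals whose number is bounded in terms of $\phi$ alone. Every slow node has a simple truth set, by induction:

- For $F$ and $G$, this follows from Prop. 5.
- A slow $\wedge$ or $\vee$ has two slow operands.
- For a slow $\bar U$, the set $S_1$ is simple. The set $S_v$ consists of an initial segment, possibly empty, of each component of $S_1$.
- For a slow $\bar R$, the set $S_1$ is simple. The set $S_v$ consists of $S_1$ and a final segment, possibly empty, of each component of $I_v\setminus S_1$.

**Step 2: the certificate.** Give every node a window function $c_v$, with the number of windows determined in Step 3. Require $c_v\le r_v$ on $I_v$ and $c_\phi(0)\ge0$. The functions $r_v$ are now defined as follows.

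At a leaf, $r_v=y_v$. At any other outer node that is not a race, apply its operator to the window functions of its operands. At an inner node or an outer race:

- For $\wedge$ or $\vee$, use (R1), with $c_w$ in place of $r_w$ for a slow operand $w$.
- For a latch node, use (R4).
- For $\bar U$ with slow right operand, put $r_v=\max\{\min\{r_1,c_2\},\ c_1\bar Uc_2\}$.
- For $\bar R$ with slow right operand, put $r_v=\max\{r_1,\ c_1\bar Rc_2\}$.

Apart from time and window parameters, a constraint reads at most a single leaf, or the leaves and latches of one outer race's block. Since $\phi$ is not of Type III, these leaves have a common shift $o$. Use $o$ in place of $d$ for that constraint in (3) and for those latches, and use $0$ for the remaining constraints.

No delayed measurement remains. Latches occur only at inner latch nodes, so there are none in Type I.

The proof of (C2) is that of Thm. 1. Indeed, all operators are non-expansive in the supremum norm, $\min\{g_1,g_2\}\le g_1\bar Ug_2$, and $g_1\le g_1\bar Rg_2$. The same induction therefore gives $\max\{r_v,c_v\}\le\rho_v+C_v\varepsilon$ on $I_v$, with constants $C_v$ depending only on $\phi$.

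**Step 3: choice of windows.** Let $\rho(\phi,x)\ge0$. We choose simple sets $D_v\subset S_v$ from the root downwards. A slow node takes $D_v=S_v$. A fast node takes the union of the sets requested by its parents, and the root is asked for $\{0\}$.

We maintain the following invariant: a fast outer node that is not sustained has a finite $D_v$.

An outer node that is not a race makes these requests.

- **$F$ and $G$** request the set given by Prop. 5 for the operand's truth set.
- **$\wedge$** requests $D_v$ from both operands.
- **$\vee$** requests $D_v\cap S_i$ from operand $i$ if $D_v$ is finite. Otherwise $v$ is slow or sustained. Since it is not a race, it has a slow operand $w$. It requests the closure of $D_v\setminus S_w$ from the other operand.
- **$\bar U$** considers each component $[p,q]$ of $D_v$ and the first point $s\ge q$ of $S_2\cup\{e\}$. It requests $[p,s]$ from the left operand and $\{s\}\cap S_2$ from the right operand.
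- **$\bar R$** first splits $D_v\subset S_1\cup S_2$ exactly as $\vee$ does. For each component $[p,q]$, it then considers the first point $s\ge q$ of $S_1\cup\{e\}$. It requests $\{s\}\cap S_1$ from the left operand and, if $s>q$, requests $[q,s]$ from the right operand.

Every request is simple. It lies in the operand's truth set, by the semantics and because truth sets are closed. In each case, $D_v$ is contained in the result of applying the operator of $v$ to the sets of its operands.

An infinite request to a fast operand goes to the operand of $G$, to the left operand of $\bar U$, to the right operand of $\bar R$, or along a direct edge from a sustained node. The invariant is therefore preserved.

Among inner nodes and outer races, only two kinds make requests. Both address their left operand, which is inner.

- **$\bar U$ with slow right operand** requests the components of $S_1$ that contain $e$ or a left endpoint of a component of $S_2$. If $t\in S_v\setminus S_2$, the first point of $S_2\cup\{e\}$ from $t$ is such a point, and $S_1$ holds up to it. Hence
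$$S_v\subset(S_1\cap S_2)\cup(D_1\bar UD_2).$$
- **$\bar R$ with slow right operand** requests the last point of $S_1$, if any, in each component of $S_2$. If $t\in S_v\setminus S_1$, then $t\in S_2$, and its component of $S_2$ contains a point of $S_1\cup\{e\}$ at or after $t$. Hence
$$S_v\subset S_1\cup(D_1\bar RD_2).$$

All the sets $D_v$ are simple, which fixes the number of windows in Step 2.

**Step 4: (C1).** Choose the parameters from the leaves upwards, with latches given by Prop. 4(i). By Step 3 and induction, $r_v\ge0$ on all of $S_v$ at inner nodes and outer races, and $r_v\ge0$ on $D_v$ at the other nodes.

Each $r_v$ is 1-Lipschitz. Prop. 3 therefore gives $c_v\le r_v$ on $I_v$, with $c_v=0$ on $D_v$. In particular, $c_\phi(0)=0$. ∎

### A splicing principle

The lower bounds combine the fooling-set method with a count of real dimensions, in the spirit of [Abelson (1980)]. If two trajectories agree at time $s$, a *splice at $s$* follows one of them until $s$ and the other afterwards.

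**Proposition 7.** Let $Q\subset\mathbb R^L$ be a non-degenerate cube, and let $x_\theta$, $\theta\in Q$, be trajectories with $\rho(\phi,x_\theta)\ge0$. Suppose that for all $\theta\ne\theta'$, some splice of $x_\theta$ and $x_{\theta'}$ has robustness at most $-\frac12\|\theta-\theta'\|$.

Then every static certificate has $N\ge L$. If the splicing time is the same for all pairs, then every certificate has $N\ge L$.

**Proof.** Choose a schedule for each $x_\theta$. Let $\pi(\theta)$ be its constant value, or its value at the common splicing time. By (C2),
$$\|\theta-\theta'\|\le2C\|\pi(\theta)-\pi(\theta')\|.$$
Thus $Q$ is a Lipschitz image of a subset of $\mathbb R^N$. Lipschitz maps do not increase Hausdorff dimension, so $L\le N$. ∎

In the test system, the leaves can be given arbitrary 1-Lipschitz signals with values in $[-1,1]$. We define these on $\mathbb R$; only the corresponding state on $[0,T]$ affects the robustness.

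For a small fixed $\eta>0$, a leaf is *set to* a closed set $E$ if its signal is
$$y(t)=-\min\{\eta,\operatorname{dist}(t,E)\}.$$
All cubes below have side $\eta$. We write $\delta=\frac12\|\theta-\theta'\|$, so that $\delta\le\eta/2$.

### Proof of Thm. 2: lower bounds

(i) Consider one conjunct, and put $\Delta=b-a$ and $m=\lceil\ell/\Delta\rceil$. Since $(m-1)\Delta<\ell$, the conditions
$$0<\theta_1<\dots<\theta_{2m}<\ell,\qquad \theta_{2j+1}-\theta_{2j}>\Delta$$
define a non-empty open set. Choose a cube in it on which consecutive coordinates differ by at least $2\eta$. Let $Q$ be the product of these cubes over all conjuncts, with a common $\eta$ such that $\ell+\eta\le\min_ia_i$.

Set $\mu$ to $\bigcup_j[\theta_{2j-1},\theta_{2j}]$. Set $\mu'$ to the complement of the disjoint open intervals $(\theta_{2j-1}+a,\ \theta_{2j}+b)$. Then $F_{[a,b]}\mu'$ fails exactly on the intervals $(\theta_{2j-1},\theta_{2j})$, where $\mu$ holds. Thus $x_\theta$ satisfies the formula.

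All the trajectories agree at $s=\ell+\eta$. The signals of the $\mu_i$ depend on $\theta$ only before $s$, and those of the $\mu_i'$ only after $s$.

Take a coordinate in which $\theta$ and $\theta'$ differ by $2\delta$, and let $t$ be the midpoint of its two values. After exchanging $\theta$ and $\theta'$ if necessary, $t$ lies in an interval $[\theta'_{2j-1},\theta'_{2j}]$ and outside the corresponding interval of $\theta$. In the splice that follows $x_\theta$ first, both $\mu$ and $F_{[a,b]}\mu'$ have robustness at most $-\delta$ at $t$. Prop. 7 applies.

(ii) With $\Delta$ and $m$ as above, choose successively:

- $e_1\in(0,\Delta)$ with $e_1+(m-1)\Delta<\ell$;
- $\kappa\in(\Delta-e_1,\Delta)$;
- $\lambda\in(\Delta,\Delta+\kappa)$ with $e_1+(m-1)\lambda<\ell$.

Put $e_{2j-1}=e_1+(j-1)\lambda$ and $e_{2j}=e_{2j-1}+\kappa$. These numbers satisfy the open conditions
$$0<e_1<\Delta<e_2,\qquad 0<e_{j+1}-e_j<\Delta<e_{j+2}-e_j,\qquad e_{2m-1}<\ell<e_{2m}.$$
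Thus the intervals $[e_j-\Delta,e_j]$ cover $[0,\ell]$. Each contains a point $t_j\in[0,\ell]$ that lies in none of the others: take $t_1=0$, $t_{2m}=\ell$, and otherwise $t_j\in(e_{j-1},e_{j+1}-\Delta)$.

Let $\theta$ range over a small cube around $(e_j+a)_j$. Choose $\eta$ so that the conditions persist, distinct coordinates differ by at least $2\eta$, and $\operatorname{dist}(\theta_i,t_j+[a,b])\ge\eta$ for $i\ne j$. Set $\mu$ to $\{\theta_1,\dots,\theta_{2m}\}$. The covering property shows that the formula holds.

Suppose $\theta_j-\theta_j'=2\delta$. Both signals equal $-\delta$ at the midpoint of these two values. The splice there that follows $x_\theta$ first is at most $-\delta$ on $t_j+[a,b]$. Prop. 7 applies. ∎

### Proof of Thm. 3: impossibility

We first isolate a race from the rest of the formula.

To *neutralize* an operand, give all its leaves the constant signal $1$ if its parent is $\wedge$ or $U$, and $-1$ if its parent is $\vee$ or $R$. The parent then acts on the remaining operand as follows.

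| Parent | Left operand remains | Right operand remains |
|---|---|---|
| $\wedge$, $\vee$ | identity | identity |
| $U_{[a,b]}$ | $G_{[0,a]}$ | $F_{[a,b]}$ |
| $R_{[a,b]}$ | $F_{[0,a]}$ | $G_{[a,b]}$ |

In particular, direct edges become identities.

**Proposition 8.** Let $v$ be a race, and let $M=\max\{\rho_1,\rho_2\}$ for its two operands. One can fix the leaves outside $v$ and choose $p\in\mathbb R$ and $\gamma\in(0,1]$ so that the following hold, for all signals on the leaves of $v$ and all $0<\delta\le\gamma$.

(a) If $M\ge0$ on $[p,\infty)$, then $\rho(\phi,x)\ge0$.

(b) If $M\le-\delta$ on $(-\infty,p-\gamma]$ and at some $t^*\in[p,p+\gamma]$, then $\rho(\phi,x)\le-\delta$.

**Proof.** For both kinds of race, $\rho_v\le M$. Moreover, $M\ge0$ on $[p,\infty)$ implies $\rho_v\ge0$ there. We may therefore replace $M$ by $\rho_v$.

Ascend from $v$ along direct edges to the first node that is the operand of a $G$, the left operand of a $U$, or the right operand of an $R$. Let $\hat v$ be its parent. Neutralize all siblings on the path from the root to $v$, except the right operand of $\hat v$ if $\hat v$ is an until.

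Above $\hat v$ there remains a chain of $F$ and $G$ operators. Let $t_0$ be the sum of the upper bounds of its $F$'s and the lower bounds of its $G$'s. Induction along the chain gives
$$\rho_{\hat v}\ge0\text{ on }[t_0,\infty)\ \Rightarrow\ \rho(\phi,x)\ge0,$$
$$\rho_{\hat v}\le-\delta\text{ on }(-\infty,t_0]\ \Rightarrow\ \rho(\phi,x)\le-\delta.$$

*If $\hat v$ is $G_{[a,b]}$ or $R_{[a,b]}$,* then $\rho_{\hat v}=G_{[a,b]}\rho_v$. Put $p=t_0+a$ and $\gamma=\min\{1,(b-a)/2\}$. Claim (a) is immediate. For $t\le t_0$, the interval $t+[a,b]$ either meets $(-\infty,p-\gamma]$ or contains $[p,p+\gamma]$. This gives (b).

*If $\hat v$ is $U_{[a,b]}$,* note that a subformula whose leaves all carry one non-decreasing signal $g$ has robustness $g(\cdot+c)$, where $c$ depends only on the subformula. This follows by induction. We can therefore give the right operand the robustness $t-t_0-b$, clipped to $[-1,1]$. Put $p=t_0$ and $\gamma=\min\{1,b/2\}$.

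For (a), use the witness $t+b$. For (b), let $t\le t_0$. A witness $s\ge t^*$ has value at most $\rho_v(t^*)\le-\delta$. At a witness $s<t^*$, the right operand is at most $-\gamma$. ∎

For any $L$, we now construct a family as in Prop. 7. Place $L$ consecutive *cells* of length $(k+6)\eta$ starting at $p$, where $k$ is specified below. Take $\eta$ so small that the cells fit in $[p,p+\gamma]$ and each is shorter than every upper bound $b$ in the normal form.

Times in a cell are measured from its start. Cell $j$ carries a parameter $\theta_j\in[3\eta,4\eta]$.

The selected leaves of $v$ will be set to subsets of $[p,\infty)$, and all operands off the paths to them will be neutralized. Both $U_{[0,b]}$ and $R_{[0,b]}$ are pointwise at most the maximum of their operands. Hence $M\le-\eta$ on $(-\infty,p-\gamma]$, as required in Prop. 8(b).

**Type II.** Take $k=0$. Choose a race $v$ whose block contains another latch node, and choose such a node $w$ nearest to $v$. The path to $w$ from the operand of $v$ containing it is direct.

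Following direct edges, select a leaf $y_0$ in the other operand of $v$, and one leaf in each operand of $w$. Call the latter two *hold* and *stop*. The hold leaf is on the left if $w$ is an until and on the right if $w$ is a release. Then $M=\max\{y_0,\rho_w\}$.

Set the leaves as follows:

- $y_0$ to $[p,\infty)$, with $(\eta,3\eta)$ removed from each cell;
- hold to the interval $[\eta,5\eta]$ of each cell;
- stop to the points $\theta_j$.

In both cases $w$ holds on $(\eta,3\eta)$. By Prop. 8(a), $\rho(\phi,x_\theta)\ge0$.

Suppose $\theta_j-\theta_j'=2\delta$. The two stop signals agree at the midpoint of these values, and no other signal depends on $\theta$. Splice at the corresponding time, following $x_\theta$ first.

In cell $j$, stop is now at most $-\delta$ on $[2\eta,6\eta]$, and hold equals $-\eta$ at $6\eta$. For until and release alike, this gives $\rho_w(2\eta)\le-\delta$. Also $y_0(2\eta)=-\eta$.

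Props. 8(b) and 7 give $N\ge L$ for every static certificate. Since $L$ is arbitrary, there is none.

**Type III.** Choose a race $v$ whose block contains leaves with different shifts.

*Selection of leaves.* The *depth* of a leaf in the block is the number of non-direct edges on the path to it from the operand of $v$ containing it. Each such edge joins a latch node to its right operand. Both operands of $v$ contain leaves of depth zero.

If the leaves of depth zero do not all have the same shift, two of them with different shifts lie in different operands. Call them $y_0$ and $y$, and put $k=0$.

Otherwise let $o$ be their common shift. Choose a leaf $y$ with another shift and of least depth $k$, and choose a leaf $y_0$ of depth zero in the other operand. Let $v_1,\dots,v_k$ be the latch nodes whose right operands are entered on the way to $y$. Select a leaf $y_i$ by following direct edges from the left operand of $v_i$. Its depth is $i-1<k$, so its shift is $o$.

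In both cases $y_0,\dots,y_k$ have one shift $o$, and $y$ has a shift $o'\ne o$. After neutralization,
$$M=\max\{y_0,Z_0\},\qquad Z_k=y,\qquad Z_{i-1}=y_i\,O_i\,Z_i,$$
where $O_i$ is the until or release operator of $v_i$. Decrease $\eta$ so that the total length of the cells is less than $|o-o'|$.

*The family.* In cell $j$, put $e_0=\theta_j$. Put $e_i=e_{i-1}$ if $O_i$ is an until, and $e_i=e_{i-1}+\eta$ if it is a release. Set the leaves as follows:

- $y_0$ to $[p,\infty)$, with $(\eta,e_0)$ removed from each cell;
- $y_i$, in each cell, to $[\eta,e_i]$ for an until and to $\{e_i\}$ for a release;
- $y$ to $[\eta,e_k]$ in each cell.

Downward induction gives $Z_i\ge0$ on $[\eta,e_i]$. For an until, both operands hold at the current time. For a release, the right operand holds up to $e_i$, where the left operand holds. Hence $M\ge0$ on $[p,\infty)$, and $\rho(\phi,x_\theta)\ge0$.

*The splice.* The leaf signals depend on $\theta$ only inside the cells. In the time of the trajectory, the cells shifted by $o$ and the cells shifted by $o'$ occupy disjoint intervals. Fix a time between these intervals.

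All the $x_\theta$ agree at that time. For any ordered pair $(\theta,\theta')$, one of the two splices takes $y_0,\dots,y_k$ from $\theta$ and $y$ from $\theta'$.

Order the pair so that $\theta_j-\theta_j'=2\delta$ for some $j$, and let the $e_i$ refer to $\theta$ in cell $j$. We claim that in this splice
$$Z_i\le-\delta\quad\text{on }[e_i-\delta,\ e_i+\delta].$$
For $i=k$ this holds because the truth set of $y$ in the cell ends at $e_k-2\delta$. Assume it for $i$, and let $|t-e_{i-1}|\le\delta$.

- If $O_i$ is an until, a witness $s\le e_i+\delta$ has $Z_i(s)\le-\delta$. A later witness has value at most $y_i(e_i+\delta)=-\delta$.
- If $O_i$ is a release, take $s=e_i-\delta\in[t,t+\eta]$. Then $Z_i(s)\le-\delta$, and $y_i\le-\delta$ on $[t,s]$.

In both cases $Z_{i-1}(t)\le-\delta$, which proves the claim.

At $t^*=e_0-\delta$ we also have $y_0(t^*)=-\delta$, so $M(t^*)\le-\delta$. The splicing time does not depend on the pair. Props. 8(b) and 7 therefore give $N\ge L$ for every certificate. Since $L$ is arbitrary, there is none. ∎
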